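# How Close to Orthogonal Can a Complement Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, He, Shen and Jaakkola (2022) call $Z_2$ orthogonal to a principal variable $Z_1$ if the pair is a diffeomorphic image of the input and is independent given the label $Y$. Their invariance guarantees assume that such a $Z_2$ exists. We ask what remains without this assumption, and study the *defect*: the infimum of $I(Z_1;Z_2\mid Y)$ over all diffeomorphic complements $Z_2$. We assume only that $Z_1$ has a uniform, independent complement when the label is ignored.

If the complement has dimension at least two, the worst-case defect is exactly $\log\frac54$ for two classes and $\log\frac32$ for three. For $C$ classes it is $\log\frac{C}{e\log C}+o(1)$. For every $C$ we also find the exact worst case as a function of label noise, for disagreement rates up to $\max\{1/C,1/9\}$. In the same setting, lossy and randomized representations do no better once discarded label information is counted. If the complement is one-dimensional, the worst case rises to $\log C$.

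## 1 Introduction

Fair prediction and controlled editing both need a description of everything in an input other than a given feature. Xu et al. (2022) formalize this description as an orthogonal random variable. When one exists, its Bayes classifier is a normalized quotient of the full and principal classifiers. Their guarantees for style transfer, domain adaptation and fairness rest on this fact.

For Gaussian classes with a common covariance and a linear feature, the regression residual is an orthogonal variable. Little is known in general. The existence result of Xu et al. (Proposition 5(iii)) builds a separate complement for each class and assumes that these agree up to reparametrization.

A small example shows the obstruction. Let $Y$ be a fair bit. A sensor is on with probability $3/5$, independently of $Y$. It reports $Y$ when on and nothing when off. Let $Z_1$ record whether it is on. The table compares three representations $S$, in nats.

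| Representation $S$ | Leakage $I(S;Z_1\mid Y)$ | Label information lost by $(S,Z_1)$ |
|---|---|---|
| Any $S$ independent of $Z_1$ given $Y$ | 0 | 0.416 |
| The orthogonalized classifier | 0.673 | 0 |
| The report if on, a fair coin if off | $\log\frac54=0.223$ | 0 |

We prove that no representation has a smaller total than the last row. We also prove that this example is the worst binary case. Under a regularity condition, and with two spare dimensions, every principal variable has diffeomorphic complements that leak at most $\log\frac54+\varepsilon$, about a third of a bit. The bound does not grow with the dimension of the input or of the feature.

The upper bound converts a single sampled prediction of the full classifier into an invertible coordinate system. The matching lower bounds come from problems in which $Z_1$ decides which labels are indistinguishable. As an application, we find the weakest hypothesis under which the fairness guarantee of Xu et al. holds in this setting.

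## 2 Notations and Definition

**Symbols.** Labels lie in $[C]=\{1,\dots,C\}$ with $C\ge2$. Logarithms are natural, and $h$ is the binary entropy. A *problem* is a law of $(X,Y)$ together with a principal variable $Z_1=z_1(X)$. The space $\mathcal Z_1$ is finite or diffeomorphic to a Euclidean space. Diffeomorphisms are $\mathcal C^1$, and are taken componentwise when $\mathcal Z_1$ is finite.

**Classifiers.** The full and principal classifiers are $w_x=\Pr(Y=\cdot\mid X)$ and $w_1=\Pr(Y=\cdot\mid Z_1)$. When $w_1$ has positive entries, the orthogonalized classifier of Xu et al. is
$$(w_x\setminus w_1)_y\ \propto\ p_Y(y)\,(w_x)_y/(w_1)_y .$$

**Label noise.** Let $Y'$ be drawn from $w_x(X)$, independently of $Y$ given $X$. The *disagreement rate* is
$$\delta=\Pr(Y'\ne Y)=1-\mathbb E\|w_x(X)\|_2^2 .$$
It lies between the Bayes error and twice the Bayes error (Cover and Hart, 1967).

**Definition 1 (Defect).** A variable $Z_2=z_2(X)$ is a *complement* of $Z_1$ if $(z_1,z_2):\mathcal X\to\mathcal Z_1\times\mathcal Z_2$ is a diffeomorphism and $\mathcal Z_2$ is diffeomorphic to $\mathbb R^d$. We call $d$ the *codimension*. The *defect* is
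$$\rho=\inf_{Z_2\text{ a complement}} I(Z_1;Z_2\mid Y).$$

An orthogonal variable is a complement with $I(Z_1;Z_2\mid Y)=0$. In general, this mutual information is the Kullback–Leibler divergence from the data to the nearest law under which $Z_1$ and $Z_2$ are independent given $Y$.

**Definition 2.** A problem is *regular* if $Z_1$ has a complement $V$ that is uniform on $(0,1)^d$ and independent of $Z_1$. It is a *smooth cube problem* if $X$ is uniform on $(0,1)^{1+d}$, $Z_1$ is its first coordinate, $Y$ is uniform, and $w_x$ is $\mathcal C^\infty$ and bounded away from zero.

**Remark.** Regularity does not involve the label. By the Rosenblatt (1952) transform, it holds when $X$ has a positive $\mathcal C^1$ density on a closed box and $z_1$ is a coordinate projection. It is preserved by diffeomorphic changes of the input. Our upper bounds cover all regular problems, and our lower bounds need only smooth cube problems.

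## 3 Constructing a Nearly Orthogonal Variable

### 3.1 From representations to complements

A *representation* is any random variable $S$, with values in a standard Borel space, that is independent of $Y$ given $X$. It may be lossy or randomized. We charge it for leakage and for lost label information:
$$\mathcal L(S)=I(S;Z_1\mid Y)+I(X;Y\mid S,Z_1).$$
For a complement the second term vanishes. Expand $I(S;Y,Z_1)$ in both orders, and use $I(X;Y\mid Z_1)=I(S;Y\mid Z_1)+I(X;Y\mid S,Z_1)$. This gives
$$\mathcal L(S)=I(X;Y\mid Z_1)+I(S;Z_1)-I(S;Y).\tag{1}$$

**Theorem 1.** *For every regular problem of codimension $d\ge2$, we have $\rho=\inf_S\mathcal L(S)$.*

The proof is in Appendix A.1. Proposition 1 of Xu et al. maximizes $I(S;Y\mid Z_1)$ subject to zero leakage. Theorem 1 says that finding the best complement is the Lagrangian relaxation of that program, with multiplier exactly one.

### 3.2 A sampled prediction suffices

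Take $S=Y'$. Since $(Y',Z_1)$ and $(Y,Z_1)$ have the same law, the principal variable cancels from (1):
$$\mathcal L(Y')=I(X;Y)-I(Y';Y)=H(Y\mid Y')-H(Y\mid X).\tag{2}$$

**Proposition 1.** *For every regular problem of codimension $d\ge2$ and every $t>1$,*
$$\rho\le F_C(\delta):=h(\delta)+\delta\log\frac{C-1}{4}
\qquad\text{and}\qquad
\rho\le\log\frac{t+C-1}{e\log t}.$$

The proof is in Appendix A.2. The representation $Y'$ is chosen without looking at $z_1$, so one might expect these bounds to be loose. The next section shows that they are sharp.

## 4 Defect in the Worst Case

Let $\rho_{C,d}$ be the supremum of $\rho$ over regular problems with $C$ labels and codimension $d$.

### 4.1 Two or more spare dimensions

**Theorem 2.** *Let $d\ge2$.*

*(i) For every $C\ge2$, every $0<\delta\le\max\{1/C,1/9\}$ and every $\varepsilon>0$, there is a smooth cube problem with disagreement rate within $\varepsilon$ of $\delta$ in which every representation satisfies*
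$$\mathcal L(S)\ge F_C(\delta)-\varepsilon .$$

*(ii) $\rho_{2,d}=\log\frac54$ and $\rho_{3,d}=\log\frac32$.*

*(iii) As $C\to\infty$, uniformly in $d$,*
$$\rho_{C,d}=\log\frac{C}{e\log C}+\frac{\log\log C+O(1)}{\log C}.$$

*The values in (ii) and (iii) also hold for the supremum over smooth cube problems.*

The hard instances are smoothed versions of finite *block problems*. In a block problem, each value $z$ of $Z_1$ comes with a family $\mathcal B_z$ of disjoint nonempty subsets of $[C]$. A block $B$ is drawn from $\mathcal B_{Z_1}$, the label is uniform on $B$, and the input is $X=(Z_1,B)$. The following lemma reduces a bound on all representations to one inequality on $\mathbb R_+^C$. Write $g_B(b)=(\prod_{y\in B}b_y)^{1/|B|}$.

**Lemma 1.** *Consider a block problem. Suppose that weights $c(z,B)>0$ and a constant $\beta>0$ satisfy*
$$\mathbb E\max_{B'\in\mathcal B_{Z_1}}c(Z_1,B')\,g_{B'}(b)\le\beta\sum_y b_y\qquad\text{for all }b\in\mathbb R_+^C.\tag{3}$$
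*Then every representation satisfies*
$$\mathcal L(S)\ge H(B\mid Z_1)+\mathbb E\log c(Z_1,B)-\log(\beta C).$$

For the sensor example, take $c=|B|$ and $\beta=\frac45$. When $b_1\ge b_2$, inequality (3) reads
$$\tfrac35b_1+\tfrac45\sqrt{b_1b_2}\le\tfrac45(b_1+b_2),$$
which is $(\sqrt{b_1}-2\sqrt{b_2})^2\ge0$. The lemma then gives $\mathcal L(S)\ge\log\frac54$.

Part (i) of Theorem 2 uses random matchings of the labels. Part (iii) uses random blocks of size about $\log C$. The proofs are in Appendices A.3–A.5.

### 4.2 One spare dimension

**Theorem 3.** *For every $C\ge2$, we have $\rho_{C,1}=\log C$. This value is approached by smooth cube problems whose disagreement rate tends to zero.*

In the example, $Y$ is the $Z_1$-th base-$C$ digit of a uniform number (Appendix A.6). Appending one independent noise coordinate brings Proposition 1 into force. It therefore lowers the defect of these problems from nearly $\log C$ to nearly zero.

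## 5 Defect and Fairness

Proposition 4 of Xu et al. shows that if an orthogonal variable exists, then the score $w_x\setminus w_1$ is independent of $Z_1$ given $Y$. This is equalized odds for the score (Hardt et al., 2016). The hypothesis can be weakened to $\rho=0$, and no further.

**Proposition 2.** *Consider a regular problem of codimension $d\ge2$ in which $w_1$ has positive entries almost surely. The score $(w_x\setminus w_1)(X)$ is independent of $Z_1$ given $Y$ if and only if $\rho=0$. There is such a problem with $\rho=0$ and no orthogonal variable.*

The proof is in Appendix A.7.

## 6 Related Works

**Conditionally independent features.** The closest work is Xu et al. (2022), whose definition we use. Puli et al. (2022) characterize optimal nuisance-invariant representations when a "maximally blocking" one exists. Eastwood et al. (2023) assume that stable and unstable features are independent given the label, and discuss violations informally. We know of no earlier sharp worst-case bound on the conditional dependence of the best complement.

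**Functional representation.** Without labels, independent complements are classical (Rosenblatt, 1952). Li and El Gamal (2018) minimize $I(Z;S\mid Y)$ subject to $S$ being independent of $Z$ and $Y$ being a function of $(Z,S)$. They bound the minimum by $\log_2(I(Z;Y)+1)+4$ bits. Zamani et al. (2022) relax the independence constraint and use the chain-rule identity behind (1). In those constructions the encoder may see $Y$, whereas ours sees only $X$. When $Z$ is independent of $Y$, the Li–El Gamal quantity is zero, while the defect can be extremal. The difference $I(S;Y)-I(S;Z)$ in (1) is also the functional of Gelfand and Pinsker (1980).

**Borrowed tools.** The entropy inequality in Appendix A.2 is from Harremoës and Topsøe (2001). The right side of (2) is the Bayes regret of predicting a categorical draw from one earlier draw. Maximizing it is a classical problem (see Braess et al., 2002), and we claim no novelty for that step. Our contribution is to show that it bounds the defect and is attained as in Theorem 2.

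Approximating permutations of cubes by volume-preserving diffeomorphisms is standard (Brenier and Gangbo, 2003). Our use of Maclaurin's inequality is a special case of the entropic independence argument of Anari et al. (2022). Proposition 2 is a relative of Blackwell's (1953) characterization of equivalent experiments by their posterior laws.

## 7 Conclusion

Orthogonal variables need not exist, but for regular problems with two spare dimensions their failure is limited by the label noise and the number of classes. We found that limit exactly for two and three classes, exactly at low noise for any number of classes, and asymptotically for many classes. The exact value of $\rho_{C,d}$ for fixed $C\ge4$ and $d\ge2$ remains open. Our complements are population-level constructions, and we do not bound their Lipschitz constants or the cost of learning them.

## References

- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.
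- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- D. Braess, J. Forster, T. Sauer, H. U. Simon. How to achieve minimax expected Kullback–Leibler distance from an unknown finite distribution. ALT, 2002.
- Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 2003.
- T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- C. Eastwood et al. Spuriosity didn't kill the classifier. arXiv:2307.09933, 2023.
- S. Gelfand, M. Pinsker. Coding for channel with random parameters. *Probl. Control Inf. Theory*, 1980.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- P. Harremoës, F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory*, 2001.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
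- A. Puli, L. Zhang, E. Oermann, R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. ICLR, 2022.
- M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- Y. Xu, H. He, T. Shen, T. Jaakkola. Controlling directions orthogonal to a classifier. ICLR, 2022.
- A. Zamani, T. Oechtering, M. Skoglund. On the privacy-utility trade-off with and without direct access to the private data. arXiv:2212.12475, 2022.

## A Proofs

We write $Z$ for $Z_1$. Finite quantizations of $S$ approximate $I(S;Y)$ arbitrarily well and do not increase $I(S;Z)$. By (1), the infimum of $\mathcal L$ may therefore be taken over finite-valued representations.

### A.1 Proof for Theorem 1

Complements are representations, so $\rho\ge\inf_S\mathcal L(S)$. For the converse, identify $X$ with $(Z,V)$ and fix $S$ with values in $[r]$. Put
$$K(z,v)=\Pr(S=\cdot\mid z,v),\qquad m(z)=\int K(z,v)\,dv .$$
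Then $I(S;Z)=H(\mathbb E\,m(Z))-\mathbb E\,H(m(Z))$. By (1), $\mathcal L(S)$ is a continuous function of $m\in L^1(P_Z)$ and of the law of $(S,Y)$.

*Step 1: removing the randomness.* Approximate $K$ and $w_x$ within $\varepsilon$ in $L^1$ by simplex-valued functions $\bar K$ and $\bar w$ that are constant on cells $A\times Q$. Here $A$ ranges over a finite Borel partition of $\mathcal Z_1$, and $Q$ over the cubes of a grid. Take the values of $\bar K$ to be rational.

Refine the grid. In each cell, assign the symbol $s$ to a fraction $\bar K_s$ of the subcubes. Let $S'$ be the symbol at $(Z,V)$. Its conditional law $m'=\int\bar K\,dv$ is within $\varepsilon$ of $m$. Since
$$\mathbb E[\mathbf 1_{S'=s}\,\bar w_y]=\mathbb E[\bar K_s\bar w_y],$$
the laws of $(S',Y)$ and $(S,Y)$ are within $3\varepsilon$ in $\ell^1$. It is thus enough to prove $\rho\le\mathcal L(S')$ for each such $S'$, which we now fix.

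Refine the grid again so that every $m'_s(A)$ is a multiple of its side length. Split $(0,1)$ into consecutive intervals $J_{A,1},\dots,J_{A,r}$ of these lengths. For each $A$, some permutation $\sigma_A$ of the grid cubes carries the cubes with symbol $s$ onto $J_{A,s}\times(0,1)^{d-1}$, for every $s$.

*Step 2: realizing a permutation smoothly.* We claim that for every permutation $\sigma$ of the cubes and every $\eta>0$, there is a smooth family $(\Phi_\theta)_{\theta\in\mathbb R}$ of volume-preserving diffeomorphisms of $(0,1)^d$ with two properties. First, $\Phi_0=\mathrm{id}$. Second, outside a set of volume $\eta$, $v\in Q$ implies $\Phi_1(v)\in\sigma(Q)$.

Transpositions of cubes that share a face generate all permutations, and exceptional volumes add under composition. So it suffices to treat one such transposition. Rescale the union of the two cubes to $(-1,1)^2\times D$, with coordinates $(a,b,\xi)$, so that the cubes are $\{a<0\}$ and $\{a>0\}$. When $d=2$, $D$ is a point.

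For an integer $j\ge1$, let $\Gamma=(a^{2j}+b^{2j})^{1/j}$, and let $\phi$ be its Hamiltonian flow on $\mathbb R^2\setminus\{0\}$. The orbits are the level curves of $\Gamma$. The vector field is odd and homogeneous of degree one, so all orbits have a common period $T$ and $\phi_{T/2}=-\mathrm{id}$.

Choose a smooth cutoff $\chi$ with compact support in $(0,1)\times D$, and set
$$\Phi_\theta(a,b,\xi)=\big(\phi_{\theta T\chi(\Gamma,\xi)/2}(a,b),\ \xi\big),$$
extended by the identity. For fixed $\xi$ this is the Hamiltonian flow of a function of $\Gamma$, so it preserves volume. Where $\chi=1$, the map $\Phi_1$ exchanges the two cubes. For large $j$ and suitable $\chi$, this set covers all but $\eta$ of their union. This proves the claim.

*Step 3: building the complement.* Choose compact sets $A'\subseteq A$ of total probability at least $1-\eta$. Choose smooth functions $\psi_A:\mathcal Z_1\to[0,1]$ with disjoint supports and $\psi_A=1$ on $A'$. Let $\Phi^A$ be the family from Step 2 for $\sigma_A$.

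Put $U=\Phi^A_{\psi_A(Z)}(V)$ when $Z\in\operatorname{supp}\psi_A$, and $U=V$ when $Z$ lies in none of the supports. Then $U$ is a complement, and it is uniform and independent of $Z$.

For any fixed probability vector $m_0$, let
$$\tilde m=\sum_A\psi_A\,m'(A)+\Big(1-\sum_A\psi_A\Big)m_0 .$$
Let $G_z$ be the distribution function of the mixture $\sum_s\tilde m_s(z)\,\mathcal N(s,\eta^2)$. It is jointly smooth and has a positive density. Hence
$$Z_2=\big(G_Z^{-1}(U_1),U_2,\dots,U_d\big)$$
is a complement.

*Step 4: letting $\eta\to0$.* Given $Z=z$, the law of $Z_2$ arises by passing a symbol with law $\tilde m(z)$ through a channel that does not depend on $z$. By data processing,
$$I(Z_2;Z)\le H(\mathbb E\tilde m(Z))-\mathbb EH(\tilde m(Z))\longrightarrow I(S';Z).$$
For $z\in A'$, the values $G_z(s\pm\frac12)$ tend to the endpoints of $J_{A,s}$. So rounding the first coordinate of $Z_2$ recovers $S'$ with probability tending to one. Therefore $\liminf I(Z_2;Y)\ge I(S';Y)$. By (1), $\rho\le\limsup\mathcal L(Z_2)\le\mathcal L(S')$. ∎

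### A.2 Proof for Proposition 1

By Theorem 1, equation (2) and Fano's inequality,
$$\rho\le h(\delta)+\delta\log(C-1)-H(Y\mid X).\tag{4}$$

For the first bound, we show that $H(w)\ge(1-\|w\|_2^2)\log4$ for every probability vector $w$. For $|x|\le1$,
$$\log2-h\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\log2,$$
so $h(p)\ge4p(1-p)\log2$. Merging two masses $a,b$ of $w$ lowers $H$ by $(a+b)\,h(\frac a{a+b})\ge2ab\log4$. It lowers $1-\|w\|_2^2$ by $2ab$. Merging down to a point mass proves the inequality. Thus $H(Y\mid X)\ge\delta\log4$, and (4) gives $\rho\le F_C(\delta)$.

For the second bound, put $u=1-\delta$. The log-sum inequality gives
$$h(\delta)+\delta\log(C-1)\le\log(t+C-1)-u\log t.$$
Jensen's inequality gives $H(Y\mid X)\ge-\log u$. Substitute both into (4), and use $u\log t-\log u\ge1+\log\log t$. ∎

### A.3 Proof for Lemma 1

Let $S$ be finite-valued, and put $b^s_y=\Pr(S=s\mid Y=y)$. Given $(S,X)$, the label is uniform on $B$. Hence
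$$I(S;Y)-I(S;Z)=\mathbb E\log\frac{b^S_Y}{p(S\mid Z)}=\mathbb E\log\frac{g_B(b^S)}{p(S\mid Z)}.$$
By Jensen's inequality and (3),
$$\mathbb E\log\frac{c(Z,B)\,g_B(b^S)}{p(S\mid Z)}
\le\log\sum_s\mathbb E\max_{B'\in\mathcal B_Z}c(Z,B')\,g_{B'}(b^s)
\le\log\Big(\beta\sum_{s,y}b^s_y\Big)=\log(\beta C).$$
The blocks are disjoint, so $I(X;Y\mid Z)=H(B\mid Z)$. Now apply (1). ∎

### A.4 Passing to smooth cube problems

*Embedding.* Given a block problem, let $\tilde X=(\tilde Z,V)$ be uniform on $(0,1)^{1+d}$. Encode $Z$ by intervals of $\tilde Z$. Given $Z$, encode $B$ by intervals of $V_1$. Draw $Y$ uniformly from $B$.

Every representation $S$ of $\tilde X$ is then a representation of $X=(Z,B)$. Also $I(\tilde X;Y\mid\tilde Z)=I(X;Y\mid Z)$ and $I(S;\tilde Z)\ge I(S;Z)$. By (1), lower bounds on $\mathcal L$ carry over.

*Smoothing.* Consider any problem with uniform input on the cube and uniform labels. Mollify $w_x$ periodically, and mix it with a small multiple of the uniform vector. The result $w^\eta$ defines a smooth cube problem, and $w^\eta\to w_x$ in $L^1$. In particular the disagreement rates converge.

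Fix the conditional law of $S$ given the input. In (1), the term $I(S;Z)$ is unaffected by smoothing. The other terms are differences of entropies $H(Y\mid\cdot)$. Each of these changes by at most $\omega(\mathbb E\|w^\eta-w_x\|_1)$, where $\omega$ is a concave modulus of continuity for entropy on the simplex. So $\mathcal L(S)$ changes by $o(1)$, uniformly in $S$.

### A.5 Proof for Theorem 2

By Appendix A.4, it suffices to construct block problems with uniform labels.

*Step 1: reducing (i) to an inequality.* Put
$$n=C-1,\qquad t=\frac{n(1-\delta)}{\delta},\qquad \tau=\sqrt t .$$
Let $Z$ be a random partition of $[C]$ into singletons and pairs, independent of the uniform label $Y$. Let $B$ be the block containing $Y$. The law of $Z$, specified in Steps 2 and 3, is invariant under relabeling and contains each pair with probability $2\delta/n$. Then $\Pr(|B|=2)=2\delta$, and the disagreement rate is $\delta$.

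Give singletons weight $1$ and pairs weight $\tau$. If (3) holds with $\beta=1-\delta$, then Lemma 1 gives
$$\mathcal L(S)\ge\log C-2\delta\log2+\delta\log t-\log\big((1-\delta)C\big)=F_C(\delta).$$

To check (3), use symmetry and homogeneity to assume $b_1=\max_yb_y=1$. For $j\ge2$ put $u_j=\tau\sqrt{b_j}\in[0,\tau]$. Call $c\,g_B(b)$ the *value* of a block. For distinct $i,j\ge2$, the values are:

| Block | $\{1\}$ | $\{1,j\}$ | $\{i,j\}$ | $\{j\}$ |
|---|---|---|---|---|
| Value | $1$ | $u_j$ | $u_iu_j/\tau$ | $u_j^2/t$ |

If $M$ is the largest value of a block of $Z$, inequality (3) becomes
$$\mathbb EM\le1-\delta+\frac\delta n\sum_{j\ge2}u_j^2.\tag{5}$$

*Step 2: the case $\delta\le1/C$.* Here $\tau\ge n$. With probability $C\delta$, let $Z$ consist of one uniformly random pair and singletons. Otherwise let it consist only of singletons.

For $j\ge2$ put $a_j=\max_{l\ne1,j}u_l^2/t$, with $a_j=0$ if $C=2$. With all indices at least $2$,
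$$\mathbb EM=1+\frac{2\delta}n\Big[\sum_j(u_j-1)+\sum_j(a_j-u_j)_++\sum_{i<j}\Big(\frac{u_iu_j}\tau-1\Big)_+\Big].$$
So (5) is equivalent to
$$2\sum_j(a_j-u_j)_++2\sum_{i<j}\Big(\frac{u_iu_j}\tau-1\Big)_+\le\sum_j(u_j-1)^2.\tag{6}$$

For $n=1$ the left side vanishes. For $n\ge2$, put $e_j=(u_j-1)^2/(n-1)$. Cauchy–Schwarz gives $u_j^2/n\le1+e_j$. Since $2u_iu_j/\tau\le(u_i^2+u_j^2)/n$, we obtain
$$2(u_iu_j/\tau-1)_+\le e_i+e_j.\tag{7}$$

Relabel so that $u_2$ is the largest of the $u_j$, and let $J=\{j:a_j>u_j\}$. We have $2\notin J$, because $a_2\le u_2^2/t\le u_2$. If $j\in J$ then $u_j<1$, so every pair term of (6) involving $j$ vanishes. Moreover $2a_j\le2u_2^2/n^2\le1+e_2$, and hence
$$2(a_j-u_j)\le e_2+1-2u_j\le e_2+(n-1)e_j.\tag{8}$$
Sum (7) over pairs disjoint from $J$, and (8) over $j\in J$. Each $e_j$, including $e_2$, receives total coefficient at most $n-1$. This proves (6).

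*Step 3: the case $C\ge9$ and $\delta\le1/9$.* Here $t\ge8(C-1)\ge4(\sqrt C+1)^2$, so $\tau\ge2(1+\sqrt C)$.

Let $\mathcal J=\{2,\dots,C\}$ if $C$ is even, and $\mathcal J=[C]$ if $C$ is odd. Put $m=|\mathcal J|$ and $u_1=1$. With probability $f=2\delta m/n\le1$, let $Z$ be a uniformly random maximum matching, with one leftover singleton if $C$ is odd. Otherwise let it consist only of singletons. A maximum matching contains any given pair with probability $1/m$, as Step 1 requires. For odd $C$, it also contains any given singleton with probability $1/m$.

Condition on the matching case. Let $v$ be the value of the block containing $1$, so that $v=u_i$ with $i$ uniform on $\mathcal J$. Let $R$ be the largest value of another block. We claim that
$$2\,\mathbb E\max(v,R)\le1+\mathbb Ev^2.\tag{9}$$
This implies (5), since the unconditional mean of $M$ is then at most
$$1-f+\frac f2\Big(1+\frac1m\sum_{i\in\mathcal J}u_i^2\Big)=1-\delta+\frac\delta n\sum_{j\ge2}u_j^2 .$$

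To prove (9), define
$$p=\Pr(R>v),\quad \mu=\mathbb E[v\mathbf 1_{R\le v}],\quad \bar u=\mathbb Ev,\quad \nu=\mathbb Ev^2,\quad \Delta=\nu-\mu^2.$$
Cauchy–Schwarz gives $\mu^2\le(1-p)\nu$, so $p\nu\le\Delta$. Since $0\le\mu\le\bar u$, we also have $\nu-\bar u^2\le\Delta$.

Take the blocks that do not contain $1$, and replace a singleton $\{l\}$, if there is one, by $\{1,l\}$. This gives a random set $\mathcal E$ of pairs from $\mathcal J$, each present with probability $1/m$. Because $u_l^2/t\le u_1u_l/\tau$,
$$\tau R\le\max_{\{i,j\}\in\mathcal E}u_iu_j\le\bar u^2+W,
\qquad W:=\Big(\sum_{\{i,j\}\in\mathcal E}(u_iu_j-\bar u^2)^2\Big)^{1/2}.$$
The second moment of $W$ satisfies
$$\mathbb EW^2\le\frac1{2m}\sum_{i,j\in\mathcal J}(u_iu_j-\bar u^2)^2=\frac m2(\nu^2-\bar u^4)\le m\nu\Delta.$$
Therefore
$$\tau\,\mathbb E[R\mathbf 1_{R>v}]\le p\nu+\sqrt{p\,m\nu\Delta}\le(1+\sqrt m)\Delta\le\frac{\tau\Delta}2.$$
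It follows that $2\,\mathbb E\max(v,R)\le2\mu+\nu-\mu^2\le1+\nu$, which is (9). Steps 2 and 3 cover the whole range in (i).

*Step 4: part (ii).* The function $F_C$ has maximum $\log\frac{C+3}4$, attained at $\delta=\frac{C-1}{C+3}$. For $C=2$ and $C=3$ the maximizers are $\frac15$ and $\frac13$, and both lie in the range of (i). Proposition 1 supplies the matching upper bounds.

*Step 5: part (iii).* Fix $1\le k\le C$ and put $N=\lfloor C/k\rfloor$. Let $Z$ be a uniformly random family of $N$ disjoint $k$-subsets of $[C]$, and let $B$ be uniform among them. The label is uniform by symmetry.

Maclaurin's inequality says that the mean of $\prod_{y\in B}b_y$ over all $k$-subsets is at most $(\frac1C\sum_yb_y)^k$. Hence
$$\mathbb E\max_{B'\in Z}g_{B'}(b)\le\Big(\mathbb E\sum_{B'\in Z}\prod_{y\in B'}b_y\Big)^{1/k}\le\frac{N^{1/k}}C\sum_yb_y.$$
Lemma 1 with $c=1$, together with Proposition 1, gives
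$$\Big(1-\frac1k\Big)\log\Big\lfloor\frac Ck\Big\rfloor\le\rho_{C,d}\le\inf_{t>1}\log\frac{t+C-1}{e\log t}.$$
Put $L=\log C$, and take $k=\lceil L\rceil$ and $t=C/L$. Both resulting bounds equal
$$L-\log L-1+\frac{\log L+O(1)}{L}.\qquad∎$$

**Remark.** The examples for (i) have a constant $w_1$, but the binary extremum does not require this. Split the "on" state of the sensor into two states, each of probability $\frac3{10}$, with label priors $(\frac23,\frac13)$ and $(\frac13,\frac23)$. Take $c=2\Pr(B\mid Z)$. For $b_1\ge b_2$, the left side of (3) is
$$\max\{\tfrac35b_1,\ \tfrac25(b_1+b_2)\}+\tfrac45\sqrt{b_1b_2}\le\tfrac45(b_1+b_2).$$
Lemma 1 again gives $\log\frac54$.

### A.6 Proof for Theorem 3

By (1), the independent complement $V$ satisfies $\mathcal L(V)\le I(X;Y\mid Z)\le\log C$. It remains to prove the lower bound.

*Step 1: a finite principal variable.* A geometric variable on the positive integers with mean $\mu$ has entropy $1+\log\mu-o(1)$ as $\mu\to\infty$. Truncating it far enough out gives a finite-valued $Z$ with $\mathbb EZ\le\mu$ and $H(Z)\ge1+\log\mu-o(1)$.

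Let $V$ be uniform on $(0,1)$ and independent of $Z$. Let $f_j(v)$ be one plus the $j$-th base-$C$ digit of $v$, and put $Y=f_Z(V)$. Then $Y$ is uniform and independent of $Z$.

Up to reparametrization, any complement has the form $Z_2=T_Z(V)$, with monotone bijections $T_j:(0,1)\to\mathbb R$. Define $A_i=f_i(T_i^{-1}(Z_2))$. These are functions of $Z_2$, and $A_Z=Y$.

Condition on $Z=j$ and let $i<j$. By monotonicity, $A_i$ is constant on each of $C^i$ intervals of $V$. In an interval of length $\ell$, any fixed value of $f_j$ occupies length at most $\ell/C+C^{-j}$. Thus
$$\Pr(A_i=Y\mid Z=j)\le\frac1C+C^{i-j}.$$
Consequently the count $N=\#\{i\le Z:A_i=Y\}$ has mean at most $2+\mu/C$.

The triple $(Z_2,Y,N)$ determines $Z$, which is the $N$-th index with $A_i=Y$. A positive integer variable satisfies $H(N)\le1+\log\mathbb EN$. Hence
$$I(Z;Z_2\mid Y)\ge H(Z)-H(N)\ge\log\frac{\mu}{2+\mu/C}-o(1)\longrightarrow\log C.$$

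*Step 2: a smooth cube problem.* Encode $Z$ by intervals of a uniform variable $\tilde Z$. For a complement $Z_2=T_{\tilde Z}(V)$, let $q_y$ be its law given $Y=y$. Then
$$I(\tilde Z;Z_2\mid Y)=\int_0^1\frac1C\sum_y\mathrm{KL}\big(P_{Z_2\mid z,y}\,\|\,q_y\big)\,dz.$$
In the $j$-th interval, choose a point $z_j$ where the integrand is at most its average over that interval. The maps $T_{z_j}$ define a complement for the finite problem. A mixture minimizes the average divergence from its components, so this complement leaks at most $I(\tilde Z;Z_2\mid Y)$. The bound of Step 1 therefore applies to $\tilde Z$.

Finally, smooth as in Appendix A.4. This leaves the set of complements unchanged and alters $\mathcal L$ by a uniform $o(1)$. The disagreement rate tends to its unsmoothed value, which is zero. ∎

### A.7 Proof for Proposition 2

Write $w_2=(w_x\setminus w_1)(X)$. The pair $(w_2,Z)$ determines $w_x(X)$, so $I(X;Y\mid w_2,Z)=0$. Theorem 1 gives $\rho\le I(w_2;Z\mid Y)$, which proves one direction.

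Conversely, take complements $Z_2^k$ whose leakages are finite and tend to zero. Let $P_k$ be the law that has the same $(Z,Y)$ and $(Z_2^k,Y)$ marginals as the data law $P$, but makes $Z$ and $Z_2^k$ independent given $Y$. Through the diffeomorphism, $P_k$ is a law of $(X,Y)$, and $\mathrm{KL}(P\|P_k)\to0$.

By Pinsker's inequality $\|P-P_k\|_1\to0$. So the full classifier $w^k$ of $P_k$ satisfies
$$\mathbb E_P\|w^k-w_x\|_1\le2\|P-P_k\|_1\to0.$$
Bayes' rule under $P_k$ shows that $b_k:=\Pr(Y=\cdot\mid Z_2^k)$ equals $w^k\setminus w_1$. This also holds $P$-almost surely, because $P\ll P_k$. Since $w_1$ is positive, $b_k\to w_2$ in $P$-probability.

Let $g$ be bounded and continuous, and let $A$ be Borel. Given $Y=y$, the covariance of $g(b_k)$ and $\mathbf 1_{Z\in A}$ is zero under $P_k$, so it tends to zero under $P$. Passing to the limit shows that $w_2$ is independent of $Z$ given $Y$.

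For the last claim, let $C=2$. Take $Z$ uniform on $\{1,2\}$ and, independently, $V$ uniform on $(0,1)^2$. Set
$$w_x(z,v)_1=\tfrac12+\tfrac14\cos(\pi zv_1).$$
Then $w_1\equiv(\frac12,\frac12)$ and $w_2=w_x(X)$. This score has the same law in both groups, so $(w_2,Y)$ is independent of $Z$ and $\rho=0$.

If an orthogonal variable existed, $w_2$ would be its Bayes classifier. There would then be a diffeomorphism $T$ of the square with $w_x(2,\cdot)=w_x(1,T(\cdot))$ almost everywhere, and hence everywhere by continuity. This is impossible, because $w_x(2,\cdot)$ has critical points and $w_x(1,\cdot)$ has none. ∎
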